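# The Minimax Regret of Distributed Learning with a Growing Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost-efficient scheme of Egger, Bitar, Wachter-Zeh and Gündüz, a main node employs $r$ out of $n$ workers, waits for all of them, and raises $r$ from $1$ to $b$ over $T$ iterations. The response times are exponential with unknown means. We ask how the schedule of this growth affects the time lost in finding the fast workers. For $n\ge 2b$, we determine the minimax regret up to universal constants for every schedule whose longest round is long enough. Up to a factor $\log^2 b$, the regret is governed by the longest round and not by the horizon. For $b$ equal rounds it is $\Theta(\sqrt{nT/b}\,\log^2 b)$, whereas any fixed number of workers costs $\Theta(\sqrt{nT})$. A new index policy attains the optimum. The KL-based policy of Egger et al. comes within a factor $\sqrt{\log(nT)}$ in the leading term, without knowing the schedule. For short rounds, we find the regret up to logarithmic factors and an additive $\tilde O(n)$.

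## I. Introduction

Large learning problems are often solved by a *main node* that hands gradient computations to *workers* and averages their answers. An iteration lasts as long as its slowest participant. Early iterations tolerate noisy gradients and need few answers, while later ones need many. Adaptive $k$-sync [2] exploits this by assigning work to all the workers and waiting for a growing number of them.

Egger et al. [1] avoid paying for discarded work. In round $r=1,\dots,b$, their main node employs only $r$ workers and waits for all of them. It learns whom to employ through a combinatorial multi-armed bandit (CMAB). The *regret* is the extra running time compared with a main node that knows the speeds. The rounds are chosen to suit the optimization problem, and the bandit has to follow them.

We ask what this growth does to the bandit problem. It appears to make the problem harder, since the main node must find $b$ optimal sets of workers instead of one. We show that in the worst case it makes the problem easier, and we determine by how much.

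The reason is that one vector of speeds cannot be hard for all rounds. A hardest instance for round $r$ has $r-1$ very fast workers and a close contest for the last slot. But $w$ rounds later, about $w$ of the contestants are employed together. The expected maximum of their response times then has a derivative of order only $(\log w)/w$ in each mean. The adversary can restore the sensitivity by making the next workers slower, but the means are bounded, so it cannot do this often.

### A. Related Work

*1) Distributed Gradient Descent:* The model is that of [1], where two policies based on lower confidence bounds (LCBs) are shown to have logarithmic regret. Those bounds diverge as the smallest gap between two means tends to zero, so they give no uniform guarantee. Maranjyan et al. [3] use LCBs to allocate a fixed number of tasks per iteration, possibly several to one worker. See also [4].

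*2) MABs:* For independent bounded outcomes and sets of at most $b$ arms, Chen et al. [5] obtain regret $\tilde O(\sqrt{nbT})$ for objectives such as the expected maximum. Aoki and Nakamura [6] apply this approach to minimize the longest of several paths. The polynomial dependence on $b$ was removed under smoothness conditions in [7], [8], and for strongly monotone problems by Hu and Ghuge [9]. These results give $\tilde O(\sqrt{nT})$ for maximum-type objectives, the best rate we know of. They concern a fixed family of actions and do not capture a gain from changing its size. Lesage-Landry and Taylor [10] let the number of plays follow a stationary process. We know of no earlier minimax analysis for a growing schedule.

We borrow several tools. Our index is a variant of MOSS [11], and the peeling argument in Appendix E is that of Garivier and Cappé [12]. The lower bound uses the standard change of measure [13, Ch. 15]. It also makes some arms negligible, as Merlis and Mannor [14] do.

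### B. Contributions and Outline

Section II describes the model. Section III defines an explicit functional $V$ of the schedule and shows that the minimax regret is of order $\sqrt n\,V$. Section IV gives the policy that attains it. The main new ingredients are a recursion for the effective number of workers competing for the maximum, and an inequality that limits how this number evolves over the rounds. Section V applies them to the KL-based policy of [1]. Section VI evaluates particular schedules and treats short rounds, and Section VII concludes. The proofs are in the appendices.

## II. System Model and Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. The restriction of a vector $\mathbf x$ to a set $\mathcal A$ is $\mathbf x_{\mathcal A}$. The variables $E_1,E_2,\dots$ are independent exponentials of mean one, and $\bar E_N$ is the average of the first $N$.

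There are $n\ge2$ workers. The response times of worker $i$ are exponential with unknown mean $\mu_i\in(0,1]$, independently across workers and iterations. The normalization is the condition $\lambda_{\min}\ge1$ of [1].

A *schedule* consists of integers $L_1,\dots,L_b\ge0$, where $b\le n$. Round $r$ has $L_r$ iterations and ends at iteration $T_r=L_1+\dots+L_r$. We put $T_0=0$, $T=T_b\ge1$, and $T_r=T$ for $r>b$. We also write $L_{\max}=\max_rL_r$ and $\Lambda=\log(2nT)$.

In iteration $j$ of round $r$, a policy $\pi$ employs a *superarm* $\mathcal A(j)\subseteq[n]$ of size $r$ and observes the response times of its members. Policies may be randomized. A superarm with means $\mathbf x\in(0,\infty)^r$ takes the expected time
$$\Phi(\mathbf x)=\mathbb E\Big[\max_{i\in[r]}x_iE_i\Big].$$
The function $\Phi$ is symmetric, nondecreasing and homogeneous. Hence a set $\mathcal A^{r,\star}$ of $r$ workers with the smallest means is optimal. Moreover,
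$$\max_ix_i\le\Phi(\mathbf x)\le\min\Big\{\sum_ix_i,\ (1+\log r)\max_ix_i\Big\}.$$

**Definition 1.** The *gap* of iteration $j$ in round $r$ is $\Delta_j=\Phi(\boldsymbol\mu_{\mathcal A(j)})-\Phi(\boldsymbol\mu_{\mathcal A^{r,\star}})$. The regret and the minimax regret of the schedule are
$$R^\pi(\boldsymbol\mu)=\sum_{j=1}^T\mathbb E[\Delta_j],\qquad R^\star=\inf_\pi\sup_{\boldsymbol\mu\in(0,1]^n}R^\pi(\boldsymbol\mu).$$

We need a few elementary facts. Let $X_i(\mathbf x)=\max_{l\ne i}x_lE_l/x_i$, where an empty maximum is zero, and let $h(t)=(1+t)e^{-t}$. The *sensitivity* to worker $i$ is
$$g_i(\mathbf x)=\mathbb E\big[E_i\,\mathbb 1\{E_i>X_i(\mathbf x)\}\big]=\mathbb E\big[h(X_i(\mathbf x))\big].$$
Almost surely, exactly one of these indicators equals one. Therefore, for all $\mathbf y\ge0$,
$$\sum_ig_i(\mathbf x)x_i=\Phi(\mathbf x),\qquad\sum_ig_i(\mathbf x)y_i\le\Phi(\mathbf y).\tag{1}$$
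Memorylessness gives
$$\Phi(x_1,\dots,x_r)-\Phi(x_1,\dots,x_{r-1})=x_r\,\mathbb E\big[e^{-X_r(\mathbf x)}\big]=x_r\Pr\big(E_r>X_r(\mathbf x)\big).\tag{2}$$
Finally, the Chernoff bound with rate function $d(x)=x-1-\log x$ gives
$$\Pr\big(|\log\bar E_N|>y\big)\le2e^{-Ny^2/3},\qquad 0<y\le1.\tag{3}$$

## III. Minimax Regret of a Schedule

**Definition 2.** For $0\le a<b$, let
$$V_a=\sum_{k\ge0}(k+1)\sqrt{\frac{T_{a+2^k}-T_a}{2^k}},\qquad V=\max_{0\le a<b}V_a.$$

The fraction is the average length of the $2^k$ rounds after round $a$. It is at most $\min\{L_{\max},2^{-k}T\}$, and for $k=0$ it equals $L_{a+1}$. Since $T\le bL_{\max}$, it follows that
$$\sqrt{L_{\max}}\le V\le C\min\big\{\sqrt{L_{\max}}\,\log^2(2b),\ \sqrt T\big\}.\tag{4}$$

**Theorem 1.** *There is a universal constant $C_0$ such that, if $n\ge2b$ and $L_{\max}\ge C_0\,n(b^2+\log^6n)$, then*
$$R^\star\asymp\sqrt n\,V.$$
*If $L_1\ge\dots\ge L_b$, the conditions $n\ge 2b$ and $L_1\ge C_0\,n\log^6n$ suffice.*

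*Proof.* Combine Theorems 2 and 3 below. By (4), their additive terms are absorbed. For nonincreasing lengths we have $V=V_0$, so Theorem 2 is needed only with $a=0$. ∎

**Theorem 2.** *If $n\ge2b$, then for every schedule and every $0\le a<b$,*
$$R^\star\ge c\sqrt n\,V_a-Cn(a+1).$$

*Proof.* See Appendix A. ∎

The hard instances have $a$ negligible workers. For each $k$, they hide on the order of $2^k$ slightly faster workers among the rest. The advantage of these workers is too small to be detected reliably by round $a+2^k$.

## IV. Effective Size Based Policy

The right amount of exploration depends on how many employed workers have a real chance of finishing last. This number can be far below $r$. We track it with a recursion.

**Definition 3.** A *profile* is a sequence $0<m_1\le\dots\le m_b\le1$. Its *effective sizes* are
$$\nu_1=1,\qquad\nu_{r+1}=\big(\nu_r+\tfrac12\big)^{m_r/m_{r+1}}.\tag{5}$$
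For $q\ge0$, the *class* $\mathcal C_q$ and its *weight* are
$$\mathcal C_q=\{r\in[b]:2^q\le\nu_r<2^{q+1}\},\qquad W_q=\sum_{r\in\mathcal C_q}m_rL_r.$$

We have $1\le\nu_r\le r$. The effective size grows linearly along equal means and collapses when the mean jumps.

Let $\delta=1/(24\log(2b))$. Call two positive vectors *close* if, after both are sorted, the logarithms of corresponding entries differ by at most $3\delta$.

**Proposition 1.** *Let $r\in\mathcal C_q$, and let $\mathbf x$ be close to $(m_1,\dots,m_r)$. Then $\Phi(\mathbf x)\le C(q+1)m_r$. Moreover, for all $\mathbf y\ge0$ and $\varepsilon>0$,*
$$\Phi(\mathbf x)-\Phi(\mathbf y)\le C(q+1)\Big[\varepsilon m_r+2^{-q}\sum_{i=1}^r\Big(1-\frac{y_i}{x_i}-\varepsilon\Big)^+\Big].\tag{6}$$

*Proof.* See Appendix B. ∎

Mistakes are thus cheap in rounds of high class. The next proposition limits the weight that any profile can place in the low classes.

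**Proposition 2.** *For every profile and every schedule,*
$$\sum_{q\ge0}(q+1)\sqrt{2^{-q}W_q}\le CV.$$

*Proof.* See Appendix C. ∎

The policy first estimates the profile coarsely. It then runs a separate index rule for each class.

**Algorithm 1: Effective size based policy $\pi_{\rm es}$**

1. *Pilot.* Fill the superarms by cycling through the workers until each has $N_0=\lceil3\Lambda/\delta^2\rceil$ samples. Let $\tilde\mu_i$ be the minimum of $1$ and the average of the first $N_0$ samples of worker $i$.
2. *Tuning.* Take the $b$ smallest $\tilde\mu_i$ as the profile. For each $q$ with $W_q>0$, set $\varepsilon_q=\sqrt{n/(2^qW_q)}$.
3. *Indices.* Consider a later iteration, in a round $r\in\mathcal C_q$. Let $N_i$ and $\hat\mu_i$ be the number and the average of the samples of worker $i$ taken after the pilot in rounds of class $q$. Set
$$J_i=\frac{\hat\mu_i}{1+\varepsilon_q^{-1/2}N_i^{-3/4}},$$
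with $J_i=0$ if $N_i=0$. Let $I_i$ be the point of $[e^{-\delta}\tilde\mu_i,e^\delta\tilde\mu_i]$ nearest to $J_i$.
4. *Selection.* Employ the $r$ workers with the smallest $I_i$.

**Theorem 3.** *For all $n\ge b$, every schedule and every $\boldsymbol\mu\in(0,1]^n$,*
$$R^{\pi_{\rm es}}(\boldsymbol\mu)\le C\big(\sqrt n\,V+n\log^3n\big).$$

*Proof.* See Appendix D. ∎

## V. KL-Based Policy

Algorithm 1 uses the schedule for its tuning. The policy $\pi_{\rm kl}$ of [1] needs only the current value of $r$. Suppose that after $j\ge3$ iterations worker $i$ has $N_i$ samples with average $\hat\mu_i$. Its index is
$$\mathrm{LCB}_i(j)=\min\{x\in(0,\hat\mu_i]:N_i\,d(\hat\mu_i/x)\le f(j)\},\qquad f(j)=\log j+3\log\log j.$$
Iteration $j+1$ employs the workers with the smallest indices, and unsampled workers come first. The first three iterations may be arbitrary.

**Theorem 4.** *For all $n\ge b$, every schedule and every $\boldsymbol\mu\in(0,1]^n$,*
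$$R^{\pi_{\rm kl}}(\boldsymbol\mu)\le C\big(\sqrt{n\Lambda}\,V+n\Lambda^4\big).$$

*Proof.* See Appendix E. ∎

By (4), this policy has regret $\tilde O(\sqrt{nL_{\max}}+n)$, however small the gaps between the means are.

## VI. Particular Schedules

### A. Long Rounds

Under its hypotheses, Theorem 1 gives the following orders. Rounds that are not mentioned are empty.

| Schedule | Round lengths | Order of $R^\star$ |
|---|---|---|
| Fixed size | $L_b=T$ | $\sqrt{nT}$ |
| Doubling | $L_r=L$ for $r=1,2,4,\dots$ | $\sqrt{nL}$ |
| Harmonic | $L_r=\lfloor L/r\rfloor$ | $\sqrt{nL}$ |
| Equal rounds | $L_r=T/b$ | $\sqrt{nT/b}\,\log^2(2b)$ |

The first row follows from (4). In the next two, $T_{a+2^k}-T_a\le(k+1)L$. In the last, each $k\le\log_2b$ contributes $(k+1)\sqrt{T/b}$ to $V_0$. So both ends of (4) are attained.

The harmonic schedule arises from the error bound used in [1], which contracts geometrically towards a floor proportional to $1/r$. If each round ends when the bound reaches twice the floor, then $L_r$ is proportional to $\log\frac{r+1}{r-1}\asymp1/r$ for $r\ge2$, up to rounding. The whole harmonic schedule has the same order of regret as its first round.

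**Remark 1.** The positions of the long rounds matter. If $\sqrt b$ adjacent rounds have length $L$, then $V\asymp\sqrt L\log^2(2b)$. If the same rounds are spaced $\sqrt b$ apart, then $V\asymp\sqrt L$.

### B. Short Rounds

The main node can also give a whole iteration to exploration, which buys $r$ samples for a time of at most $1+\log r$. For short rounds this can be the better option. Define
$$U=\max_{0\le a<r\le b}\min\Bigg\{\sqrt{\frac{n(T_r-T_a)}{r-a}},\ \bigg(\frac{n(T_r-T_a)^2}{r}\bigg)^{1/3}\Bigg\}.$$

**Theorem 5.** *If $n\ge2b$, then for every schedule,*
$$\frac{c\,(U-n)}{\log(2b)}\le R^\star\le C\Lambda^5(U+n).$$

*Proof.* See Appendix F. ∎

For the fixed size $b$ we get $U=\min\{\sqrt{nT},(nT^2/b)^{1/3}\}$, and the two terms meet at $T=nb^2$. The threshold $nb^2$ in Theorem 1 is therefore necessary in general, up to logarithmic factors.

## VII. Conclusion

We have determined how the growth schedule of [1] controls the worst-case time lost in learning the workers' speeds. Up to logarithmic factors, the main node pays only for its longest round. With $b$ equal rounds, this is less than the cost of any fixed size by a factor of order $\sqrt b/\log^2b$. We have not optimized the constants, so this comparison concerns large $b$.

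Our lower bounds do not cover $b\le n<2b$. We also do not know whether the exact order $\sqrt n\,V$ can be reached without knowing the schedule.

## Appendix A: Proof of Theorem 2

Fix $a$ and a policy $\pi$, and let $R=\sup_{\boldsymbol\mu}R^\pi(\boldsymbol\mu)$. Put $S_{-1}=0$ and, for $k\ge0$,
$$S_k=T_{a+2^k}-T_a,\qquad B_k=2^kS_k+4(a+2^k)R.$$
*Block* $k$ consists of the $S_k-S_{k-1}$ iterations in rounds $r$ with $2^{k-1}<r-a\le2^k$. A nonempty block has $2^k<2(b-a)$.

**Lemma 6.** *Let $n\ge2b$, and let $\mathcal K$ be a set of nonempty blocks. Suppose that for all $k\in\mathcal K$,*
$$0<\varepsilon_k\le\frac1{2(k+1)},\qquad\varepsilon_k^2B_k\le\frac n{256},$$
*and that $\varepsilon_l\le\varepsilon_k/\sqrt2$ for all $l>k$ in $\mathcal K$. Then*
$$R\ge c\sum_{k\in\mathcal K}(k+1)\,\varepsilon_k\,(S_k-S_{k-1}).$$

We first deduce the theorem. Let $\mathcal K$ consist of the nonempty blocks with
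$$2^kS_k\ge4(a+2^k)R+n(k+1)^2,$$
and let $\varepsilon_k=\frac1{32}\sqrt{n/(2^kS_k)}$. These choices satisfy the hypotheses of the lemma. Hence $R\ge c\sqrt n\sum_{k\in\mathcal K}v_k$, where
$$v_k=(k+1)2^{-k/2}\,\frac{S_k-S_{k-1}}{\sqrt{S_k}},$$
and $v_k=0$ for empty blocks.

We have $\sum_{k\ge l}(k+1)2^{-k/2}\le12(l+1)2^{-l/2}$. Therefore
$$V_a=\sum_{l\ge0}\big(\sqrt{S_l}-\sqrt{S_{l-1}}\big)\sum_{k\ge l}(k+1)2^{-k/2}\le12\sum_{l\ge0}v_l.$$
Since $v_k\le(k+1)2^{-k}\sqrt{2^kS_k}$, the blocks outside $\mathcal K$ contribute at most $C(\sqrt{(a+1)R}+\sqrt n)$ to the last sum. Thus
$$\sqrt n\,V_a\le C\big(R+\sqrt{n(a+1)R}+n\big)\le C\big(R+n(a+1)\big),$$
which proves the theorem. ∎

*Proof of Lemma 6.* Give workers $1,\dots,a$ the mean $1/(4b^2)$. The other $n'=n-a$ workers form the *pool*. Note that $n'\ge n/2\ge b$ and $n'\ge2(b-a)$.

Independently, each pool worker receives type $k\in\mathcal K$ with probability $2^k/(16n)$, and then has mean $1-\varepsilon_k$. Otherwise it has type $\infty$ and mean $1$. The probability of type $\infty$ is at least $1-4b/(16n)\ge7/8$. Expectations below include this prior, so $\sum_j\mathbb E[\Delta_j]\le R$.

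*Step 1: extra samples are costly.* Consider iteration $j$ of round $r$, and put $w=(r-a)^+$. Let $u_j\ge w$ be the number of pool workers employed. Let $\phi_s$ be the expected time of the $s$ fastest pool workers, with $\phi_0=0$.

The slowest of $s$ workers finishes last with probability at least $1/s$. So (2) gives $\phi_s-\phi_{s-1}\ge1/(2s)$. The employed superarm takes expected time at least $\phi_{u_j}$, and the optimal one at most $\phi_w+1/(4b)$. Hence
$$\Delta_j\ge\frac{u_j-w}{4r},\tag{7}$$
where the case $u_j=w$ is trivial. Summing (7), the expected number of pool samples up to the end of block $k$ is at most $B_k$.

Now fix an iteration $j$ in a block $k\in\mathcal K$. It suffices to show that $\mathbb E[\Delta_j]\ge c(k+1)\varepsilon_k$. Since $(k+1)\varepsilon_k\le1/2$, we may assume $\mathbb E[\Delta_j]\le1/160$. Then (7) gives $\mathbb E[u_j]\le w+b/40\le0.525\,n'$.

*Step 2: workers of type $k$ are missed.* Let $P_i^k$ and $P_i^\infty$ be the joint laws of the other workers' types and the history up to the choice of $\mathcal A(j)$, given that worker $i$ has type $k$ or $\infty$. Let $\bar N_i$ be the expected number of samples of worker $i$ before iteration $j$ under $P_i^\infty$. Summing over the pool,
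$$\frac1{n'}\sum_iP_i^\infty\big(i\in\mathcal A(j)\big)\le\frac87\cdot0.525=0.6,\qquad\sum_i\bar N_i\le\frac87B_k.$$
By the chain rule,
$$D_{\rm KL}(P_i^\infty\|P_i^k)=\bar N_i\,d\Big(\frac1{1-\varepsilon_k}\Big)\le2\varepsilon_k^2\bar N_i.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between the two laws is at most $\varepsilon_k\sqrt{16B_k/(7n)}<0.1$.

Let $G_i$ be the event that at most $2^{k-1}$ other pool workers have type at most $k$. The expected number of such workers is below $2^k/8$, so $P_i^k(G_i)\ge3/4$. The average of $P_i^k(G_i,\ i\notin\mathcal A(j))$ is therefore at least $0.75-0.6-0.1=0.05$.

Call worker $i$ *missed* if it has type $k$, the event $G_i$ holds, and $i\notin\mathcal A(j)$. The expected number of missed workers is at least $0.05\,n'2^k/(16n)\ge c2^k$.

*Step 3: the cost of a miss.* If some worker is missed, then at most $\lfloor2^{k-1}\rfloor+1\le w$ pool workers have type at most $k$. All of them lie in $\mathcal A^\star=\mathcal A^{r,\star}$. Every worker outside $\mathcal A^\star$ then has mean at least $1-\varepsilon_k/\sqrt2$.

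Pair the workers of $\mathcal A^\star\setminus\mathcal A(j)$ with those of $\mathcal A(j)\setminus\mathcal A^\star$. No such replacement lowers a mean, so (1) gives
$$\Delta_j\ge(1-2^{-1/2})\,\varepsilon_k\sum_{i\text{ missed}}g_i(\boldsymbol\mu_{\mathcal A^\star}).$$
Let $i$ be missed. The other members of $\mathcal A^\star$ all finish by time $\log(2w)$ with probability at least $1-\frac{w-1}{2w}-a2^{-4b^2}\ge\frac14$. In that case
$$X_i\le\frac{\log(2w)}{1-\varepsilon_k}\le\log(2w)+1.$$
Since $h$ is decreasing, $g_i(\boldsymbol\mu_{\mathcal A^\star})\ge\frac14h(1+\log(2w))\ge c(k+1)2^{-k}$. Together with Step 2, this gives $\mathbb E[\Delta_j]\ge c(k+1)\varepsilon_k$. ∎

## Appendix B: Proof of Proposition 1

Let $\mathbf m=(m_1,\dots,m_r)$ and $Y_s=\exp(-\max_{l<s}m_lE_l/m_s)$. We claim that
$$\mathbb E[Y_s]\le1/\nu_s.\tag{8}$$
This holds for $s=1$. For the induction step, note that $Y_{s+1}=\min\{Y_s,e^{-E_s}\}^{m_s/m_{s+1}}$, where $e^{-E_s}$ is uniform on $[0,1]$ and independent of $Y_s$. The function $y-y^2/2$ is concave and increasing on $[0,1]$, so
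$$\mathbb E\min\{Y_s,e^{-E_s}\}=\mathbb E\big[Y_s-Y_s^2/2\big]\le\frac1{\nu_s}-\frac1{2\nu_s^2}\le\frac1{\nu_s+1/2}.$$
Jensen's inequality and (5) complete the induction.

By (5), $m_s\log(\nu_s+\frac12)=m_{s+1}\log\nu_{s+1}$. Using (2), (8), and $\log(1+t)\ge2t/3$ on $[0,\frac12]$, we obtain a telescoping sum:
$$\Phi(\mathbf m)\le\sum_{s\le r}\frac{m_s}{\nu_s}\le3\sum_{s\le r}m_s\log\frac{\nu_s+1/2}{\nu_s}=3m_r\log\big(\nu_r+\tfrac12\big).$$
Since $\Phi(\mathbf x)\le e^{3\delta}\Phi(\mathbf m)$, the first assertion follows.

As $m_r$ is the largest entry, $X_i(\mathbf m)$ stochastically dominates $X_r(\mathbf m)=-\log Y_r$. The function $y(1-\log y)$ is concave and increasing on $(0,1]$. Hence, for all $i$,
$$g_i(\mathbf m)\le g_r(\mathbf m)=\mathbb E\big[Y_r(1-\log Y_r)\big]\le\frac{1+\log\nu_r}{\nu_r}.\tag{9}$$

Next, sensitivities are stable under small perturbations. If $|\log(z'_l/z_l)|\le3\delta$ for all $l$, then
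$$g_i(\mathbf z')\le e^2g_i(\mathbf z)+1/b.\tag{10}$$
Indeed, with $X=X_i(\mathbf z)$ we have $X_i(\mathbf z')\ge(1-6\delta)X\ge X/2$. If $X\le1/(3\delta)$, then $h((1-6\delta)X)\le e^2h(X)$. Otherwise $h(X/2)\le h(4\log(2b))\le1/b$.

By symmetry we may assume that $\mathbf x$ is sorted. From (9), (10) and $\nu_r\le b$, we get $g_i(\mathbf x)\le C(q+1)2^{-q}$. Finally, (1) gives
$$\Phi(\mathbf x)-\Phi(\mathbf y)\le\sum_ig_i(\mathbf x)(x_i-y_i)\le\varepsilon\Phi(\mathbf x)+\sum_ig_i(\mathbf x)\,x_i\Big(1-\frac{y_i}{x_i}-\varepsilon\Big)^+.$$
Since $x_i\le e^{3\delta}\le2$, this proves (6). ∎

## Appendix C: Proof of Proposition 2

Split $[b]$ into the *groups* $\{r:2^{-t-1}<m_r\le2^{-t}\}$ for $t\ge0$. Each nonempty group is an interval of integers $(a,a']$. Fix one, and let $Q_q$ be the total length of its rounds of class $q$. The square root is subadditive and $\sum_t2^{-t/2}<\infty$, so it suffices to prove
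$$\sum_{q\ge0}(q+1)\sqrt{2^{-q}Q_q}\le CV.\tag{11}$$

For each $q$, cut the integers after $a$ into consecutive *cells* of length $2^{q+3}$. Let $K_q$ be the number of cells, other than the first, that contain a round of class $q$ from this group. We use two lemmas, which are proved afterwards.

**Lemma 7.** $\sum_{q\ge0}K_q/(q+1)\le9$.

**Lemma 8.** *For all integers $s,k\ge0$, we have $T_{s+2^k}-T_s\le8\cdot2^kV^2/(k+1)^4$.*

Applying Lemma 8 to every cell but the first gives
$$Q_q\le(T_{a+2^{q+3}}-T_a)+\frac{64\cdot2^qK_qV^2}{(q+4)^4}.$$
Since $K_q$ is an integer, $\sqrt{K_q}\le K_q$. The left side of (11) is therefore at most
$$\sqrt8\,V_a+8V\sum_q\frac{K_q}{q+1}\le75V.$$
This proves the proposition. ∎

*Proof of Lemma 7.* Step $s$ of the recursion (5) is a rise from $\nu_s$ to $\nu_s+\frac12$, followed by a fall to $\nu_{s+1}>1$. The falls inside the group satisfy
$$\sum_{a<s<a'}\int_{\nu_{s+1}}^{\nu_s+1/2}\frac{dv}{v\log v}=\sum_{a<s<a'}\log\frac{m_{s+1}}{m_s}\le\log2.\tag{12}$$
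Let $\ell_q(s)$ be the length of the part of $[\nu_{s+1},\nu_s+\frac12]$ that lies below $2^{q+2}$.

Take a round $r$ of class $q$ in the group, outside the first cell. The $2^{q+3}$ steps $s=r-2^{q+3},\dots,r-1$ all satisfy $a<s<a'$. We claim that $\ell_q(s)$ sums to at least $2^{q+1}$ over these steps.

If one of these rises reaches $2^{q+2}$, the sequence must afterwards fall to $\nu_r<2^{q+1}$, and the claim follows. Otherwise all the falls are counted in full, and their sum is
$$\tfrac12\,2^{q+3}+\nu_{r-2^{q+3}}-\nu_r\ge2^{q+1}.$$

Choose one such $r$ in each of the $K_q$ cells. Every step is then used at most twice, so $K_q\le2^{-q}\sum_{a<s<a'}\ell_q(s)$.

For $v>1$, let $q_0\ge0$ be the least integer with $2^{q_0+2}>v$. Then $2^{-q_0}<4/v$ and $\log v<2(q_0+1)\log2$. Hence
$$\sum_{q\ge q_0}\frac{2^{-q}}{q+1}\le\frac{2\cdot2^{-q_0}}{q_0+1}\le\frac{12}{v\log v}.$$
Integrating over the falls and using (12), we get $\sum_qK_q/(q+1)\le12\log2<9$. ∎

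*Proof of Lemma 8.* We use a discrete form of Riesz's rising sun argument. Let $D=2^k$ and $S=T_{s+D}-T_s$, and assume $S>0$. Let $z$ minimize $T_z-zS/(2D)$ over the integers in $[s,s+D]$. Then $T_z\le T_s+S/2<T$, so $z<b$.

For $1\le w\le D$ we have $T_{z+w}-T_z\ge wS/(2D)$. If $z+w\le s+D$, this follows from minimality. Otherwise the left side is at least $S/2$. Therefore
$$V\ge V_z\ge\sum_{l=0}^k(l+1)\sqrt{\frac S{2D}}\ge\frac{(k+1)^2}2\sqrt{\frac S{2D}}.$$
Squaring proves the lemma. ∎

## Appendix D: Proof of Theorem 3

We need two properties of the confidence radius. They are proved at the end.

**Lemma 9.** *Let $\varepsilon>0$ and $\theta_N=\varepsilon^{-1/2}N^{-3/4}$. Then*
$$\mathbb E\sup_{N\ge1}(\bar E_N-1-\theta_N)^+\le C\varepsilon,\qquad\sum_{N\ge1}\mathbb E(1-\bar E_N+\theta_N-2\varepsilon)^+\le\frac C\varepsilon.$$

A gap is at most the number of workers employed, so the pilot costs at most $nN_0+b$. This also covers the case where the schedule ends during the pilot. By (3), with probability at least $1-1/T$ we have $|\log(\tilde\mu_i/\mu_i)|\le\delta$ for all $i$. The complementary event costs at most $b$.

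Condition on a pilot outcome with this property. The profile and the classes are now fixed. The later samples of worker $i$ in class $q$ may be drawn in advance as an i.i.d. sequence. Write $\mu_i\bar E_{i,N}$ for the average of its first $N$ terms.

Fix a class $q$ with $W_q>0$, and put $\varepsilon=\varepsilon_q$. The interval used for clipping contains $\mu_i$, so $I_i$ lies between $J_i$ and $\mu_i$. Consequently,
$$\Big(\frac{I_i}{\mu_i}-1\Big)^+\le D_i:=\sup_{N\ge1}(\bar E_{i,N}-1-\theta_N)^+,\tag{13}$$
and, when $N_i=N\ge1$,
$$\Big(1-\frac{I_i}{\mu_i}\Big)^+\le(1-\bar E_{i,N}+\theta_N)^+.\tag{14}$$

Consider an iteration in a round $r\in\mathcal C_q$, and write $\mathcal A=\mathcal A(j)$ and $\mathcal A^\star=\mathcal A^{r,\star}$. The selection rule gives $\Phi(\mathbf I_{\mathcal A})\le\Phi(\mathbf I_{\mathcal A^\star})$. Hence
$$\Delta_j\le\big[\Phi(\boldsymbol\mu_{\mathcal A})-\Phi(\mathbf I_{\mathcal A})\big]+\big[\Phi(\mathbf I_{\mathcal A^\star})-\Phi(\boldsymbol\mu_{\mathcal A^\star})\big].\tag{15}$$

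Sorting does not increase the maximum distance between two vectors. So the sorted entries of $\mathbf I_{\mathcal A}$ and of $\boldsymbol\mu_{\mathcal A^\star}$ are within a factor $e^\delta$ of $m_1,\dots,m_r$. Since $|\log(I_i/\mu_i)|\le2\delta$, the vector $\boldsymbol\mu_{\mathcal A}$ is close to $(m_1,\dots,m_r)$.

For the first bracket of (15), apply (6) with $2\varepsilon$ and sum over the iterations of the class. Worker $i$ is employed at most once with each value of $N_i$, and the value $N_i=0$ contributes at most $1$ to the inner sum. By (14) and Lemma 9, the expected total is at most
$$C(q+1)\big[\varepsilon W_q+2^{-q}n(1+1/\varepsilon)\big].$$

By (1), (10) and (13), the second bracket is at most
$$\sum_{i\in\mathcal A^\star}\big(e^2g_i(\boldsymbol\mu_{\mathcal A^\star})+1/b\big)\mu_iD_i.$$
The coefficients of the $D_i$ are deterministic, and they sum to at most $(e^2+1)\Phi(\boldsymbol\mu_{\mathcal A^\star})$. By Lemma 9 and Proposition 1, the expectation is at most $C\varepsilon(q+1)m_r$.

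Inserting the value of $\varepsilon_q$, the regret of class $q$ is at most
$$C(q+1)\Big(\sqrt{n2^{-q}W_q}+2^{-q}n\Big).\tag{16}$$
We sum over $q$, apply Proposition 2, and add the cost of the pilot:
$$R^{\pi_{\rm es}}(\boldsymbol\mu)\le C\sqrt n\,V+Cn\Lambda\log^2(2b).$$
Put $x=V/(\sqrt n\log^2(2b))$. By (4), $T\le nV^2$, so $\Lambda\le C\log n+2\log x\le C\log n+2x$. The last term of the bound is thus at most $C(n\log^3n+\sqrt n\,V)$. ∎

*Proof of Lemma 9.* We use $\mathbb E(\bar E_N-1)^4\le9/N^2$ and $(y-\theta)^+\le\min\{|y|,y^4/\theta^3\}$.

Let $M_k=\max_{2^k\le N<2^{k+1}}|\bar E_N-1|$. Doob's inequality gives $\mathbb E[M_k^4]\le C4^{-k}$. The first quantity in the lemma is therefore at most
$$\sum_{k\ge0}\mathbb E(M_k-\theta_{2^{k+1}})^+\le C\sum_{k\ge0}\min\{2^{-k/2},\ \varepsilon^{3/2}2^{k/4}\}\le C\varepsilon,$$
where the last sum is split at $2^k=\varepsilon^{-2}$.

We have $\theta_N>\varepsilon$ only for $N<\varepsilon^{-2}$. So the second quantity is at most
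$$\sum_{N<\varepsilon^{-2}}\theta_N+\sum_{N\ge1}\mathbb E(1-\bar E_N-\varepsilon)^+\le\frac4\varepsilon+\sum_{N\ge1}\min\Big\{\frac1{\sqrt N},\frac9{N^2\varepsilon^3}\Big\}.$$
Splitting the sum at $N=\varepsilon^{-2}$ bounds this by $C/\varepsilon$. ∎

## Appendix E: Proof of Theorem 4

Take the $b$ smallest true means as the profile, and let $N_1=\lceil4\Lambda/\delta^2\rceil$. Let $G$ be the event that, for every worker and all $N_1\le N\le T$, the average $\hat\mu_i$ of its first $N$ samples satisfies $|\log(\hat\mu_i/\mu_i)|\le\sqrt{6\Lambda/N}$. By (3), $\Pr(G)\ge1-1/T$.

Since $d(e^y)\ge y^2/2$ for $y\ge0$, and $f(j)\le4\Lambda$, we always have $\log(\hat\mu_i/\mathrm{LCB}_i)\le\sqrt{8\Lambda/N}$. On $G$, a worker with $N\ge N_1$ samples thus satisfies
$$1-\frac{\mathrm{LCB}_i}{\mu_i}\le\log\frac{\mu_i}{\mathrm{LCB}_i}\le6\sqrt{\Lambda/N}\le3\delta.\tag{17}$$
The opposite deviation is controlled by the following lemma, whose proof follows [12].

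**Lemma 10.** *For $j\ge3$, $\Pr(\mathrm{LCB}_i(j)>\mu_i)\le C/j$.*

Call an iteration after the third *regular* if three conditions hold: $G$ occurs, every employed worker has at least $N_1$ samples, and each of the $b$ fastest workers has $\mathrm{LCB}_i\le\mu_i$. The expected number of other iterations is at most $4+nN_1+Cb\Lambda$. Each has a gap of at most $1+\log b$, so together they cost at most $Cn\Lambda^4$.

Consider a regular iteration in a round $r\in\mathcal C_q$, with superarm $\mathcal A$. For $s\le r$, the $s$-th smallest LCB is at most $m_s$. Hence
$$\Delta_j\le\Phi(\boldsymbol\mu_{\mathcal A})-\Phi(\mathrm{LCB}_{\mathcal A}).$$
By (17), the $s$-th smallest mean in $\mathcal A$ lies in $[m_s,e^{3\delta}m_s]$. So (6) applies for any $\varepsilon>0$. Moreover,
$$\sum_{N\ge1}\big(6\sqrt{\Lambda/N}-\varepsilon\big)^+\le72\Lambda/\varepsilon.$$
The regular iterations of class $q$ therefore cost at most $C(q+1)(\varepsilon W_q+2^{-q}n\Lambda/\varepsilon)$. For each class with $W_q>0$, choose $\varepsilon=\sqrt{n\Lambda/(2^qW_q)}$. By Proposition 2, the total is at most $C\sqrt{n\Lambda}\,V$. ∎

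*Proof of Lemma 10.* Write $f=f(j)\ge1$ and $\gamma=1+1/f$, and let $\mu_i\bar E_N$ be the average of the first $N$ samples of the worker. The event implies that some $N\le j$ has $\bar E_N>1$ and $Nd(\bar E_N)>f$. The values $N\le j$ are covered by at most $1+2f\log j$ ranges $\gamma^{k-1}\le N<\gamma^k$.

Fix a range, and let $x>1$ solve $\gamma^kd(x)=f$. If such an $N$ lies in this range, then $\bar E_N>x$. The mean-one martingale $x^{-N}\exp((1-1/x)N\bar E_N)$ then reaches $e^{Nd(x)}\ge e^{f-1}$. By the maximal inequality, this has probability at most $e^{1-f}$. A union bound gives
$$\Pr(\mathrm{LCB}_i(j)>\mu_i)\le\frac{e\,(1+2f\log j)}{j\log^3j},$$
which is at most $C/j$. ∎

## Appendix F: Proof of Theorem 5

*Lower bound.* Let $a<r$ attain the maximum in $U$, and put $w=r-a$ and $S=T_r-T_a$. Discard the rounds after $r$, which can only lower the regret of a policy. We use the notation of Appendix A for the shortened schedule.

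There are at most $C\log(2b)$ nonempty blocks, so some block $k$ has at least $cS/\log(2b)$ iterations. Since $2^k<2w$, we have $B_k\le2wS+8rR$. Apply Lemma 6 with $\mathcal K=\{k\}$ and the largest admissible $\varepsilon_k$. This gives
$$R\ge\frac{cS}{\log(2b)}\min\Big\{1,\ \sqrt{\frac n{wS}},\ \sqrt{\frac n{rR}}\Big\}.$$
Solving for $R$ in each case yields $R\ge c\min\{S,U\}/\log(2b)$. Finally, $U\le\sqrt{nS}\le S+n$.

*Upper bound.* Run the pilot of Algorithm 1. Including its failure event, it costs at most $Cn\Lambda^3$. Condition on a successful outcome. Split each class into the subclasses $\mathcal C_q\cap[2^p,2^{p+1})$. At most $C\Lambda^2$ subclasses are nonempty, and they have $q\le p$ because $\nu_r\le r$.

Fix a subclass with weight $W=\sum_rm_rL_r>0$. We have two rules for it.

The first is the index rule of Algorithm 1, run on the subclass alone with $W$ in place of $W_q$. The proof of (16) bounds its regret by $C\Lambda(\sqrt{n2^{-q}W}+n)$.

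The second rule cycles through the workers until each has
$$N=\big\lceil3\Lambda\big(1+(2^pW/n)^{2/3}\big)\big\rceil$$
new samples. It then always employs the workers with the smallest averages of these samples. The cycling takes at most $1+nN/2^p$ iterations, each with a gap of at most $C\Lambda$. By (3), with probability at least $1-1/T$ all the averages are accurate to a factor $e^{\varepsilon}$, where $\varepsilon=\sqrt{3\Lambda/N}\le1$. Each later gap is then at most
$$(e^{2\varepsilon}-1)\Phi(\boldsymbol\mu_{\mathcal A^{r,\star}})\le C\varepsilon\Lambda m_r.$$
This rule thus has regret at most $C\Lambda^2\big((n2^{-p}W^2)^{1/3}+n\big)$.

Use the first rule if $\sqrt{n2^{-q}W}\le(n2^{-p}W^2)^{1/3}$, and the second otherwise. It remains to compare these quantities with $U$.

By Lemma 7, within each group the subclass meets at most $10(q+1)$ cells of length $2^{q+3}$. So within each group it is covered by at most $80(q+1)$ intervals $(r-2^q,r]$ whose right endpoint $r$ belongs to the subclass. Let $S$ be the largest value of $T_r-T_{r-2^q}$ over the subclass. Summing over the groups, with $m_r\le2^{-t}$ in group $t$, gives $W\le160(q+1)S$. Since $2^q\le r<2^{p+1}$, the definition of $U$ yields
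$$\min\Big\{\sqrt{n2^{-q}W},\ (n2^{-p}W^2)^{1/3}\Big\}\le C(q+1)U.$$
Each subclass therefore costs at most $C\Lambda^3(U+n)$. Summing over the subclasses proves the theorem. ∎
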